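\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm,paralist}

\theoremstyle{definition}
\newtheorem{Rem}{Remark}[section]
\newtheorem{Def}[Rem]{Definition}
\newtheorem{Not}[Rem]{Notation}
\newtheorem{App}[Rem]{Application}
\newtheorem{Exa}[Rem]{Example}
\theoremstyle{plain}
\newtheorem{Thm}[Rem]{Theorem}
\newtheorem{Lem}[Rem]{Lemma}
\newtheorem{Alg}[Rem]{Algorithm}
\newtheorem{Prp}[Rem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\n}{\mathfrak{n}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Every logistic regression with integer data is an Elo rating}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
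The self-justifying Elo rating is a ridge logistic regression of a very special kind. We show that it is nevertheless universal. Every ridge logistic regression with integer covariates is reproduced exactly, for all values of the regularisation parameter at once, by the ratings in one finite tournament of ordinary two-player games. The same games turn gradient descent into the classical Elo. We determine which real data sets can be realised, and we show that exponentially many players may be needed.
\end{abstract}

\section{Introduction}

Langholf \cite{L} defines the self-justifying Elo rating as the fixed point of the classical Elo map. For a given competition result, this yields a curve of ratings, indexed by the dynamising parameter $k$. In statistical terms, the curve is the ridge path of the Bradley--Terry model (see \cite{VF}), and the classical Elo is gradient descent for the same model (see \cite{KQ}). That model is the logistic regression in which every covariate vector is a difference $e_i-e_j$ of two unit vectors (\cite{FHLX}, section 2.1).

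Many competitions do not have this form. There are teams whose strength is the sum of their members' ratings \cite{HLW}, there is home advantage, and there are handicaps. The usual response is to admit other covariate vectors, which means leaving the system of \cite{L}. We ask whether this is necessary. Can the additional features be expressed by auxiliary players who play nothing but ordinary games? More generally, which ridge paths are rating curves?

There is good reason to expect a restrictive answer. An auxiliary player cannot be told what rating to have. He is subject to the same fixed point equation as everybody else, and each of his games acts back on his opponent. To compensate for this we need further players, who need compensation in turn (example \ref{Exadoubles}). Moreover, one finite tournament has to work for all $k$.

We will see that the process can always be closed up if the covariates are integers. The players are placed on the points of a lattice, in such numbers that on each line in the direction of a covariate vector $\ell$, their centre of gravity is orthogonal to $\ell$. In the continuum, any rotation-invariant distribution has this property. Our main work is to achieve it exactly with finitely many lattice points and with positive multiplicities (theorem \ref{Thmconvex}). The results are as follows.
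\begin{enumerate}[(1)]
\item For every logistic regression with covariates in $\Z^d$, there is a finite tournament in which, for every $k>0$, the self-justifying ratings of $d$ designated players are the $d$ ridge coefficients (theorem \ref{Thmuniv}).
\item Each observation is replaced by its own fixed list of games. Hence gradient descent, with any sequence of batches, is an instance of the classical Elo (application \ref{Appuniv}).
\item After a reduction that does not change the path, a ridge path with real covariates is a linear image of a rating curve if and only if the inner products of the covariate vectors are commensurable within each orthogonal block (theorem \ref{Thmchar}).
\item There are data sets with $2d$ covariate vectors in $\{0,\dots,4d\}^d$ for which every such tournament has at least $\binom{d}{\lfloor d/2\rfloor}$ players (proposition \ref{Prpsize}).
\end{enumerate}

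The inclusion of the Bradley--Terry model in logistic regression is standard, but we know of no earlier converse. The closest work concerns difference-coupled networks. Neuberger, Sieben and Swift \cite{NSS} determine the subspaces that are invariant under all odd coupling functions and all odd internal dynamics. These are given by equations $x_i=\pm x_j$. Our construction shows that without the internal dynamics, every integer vector configuration arises from an invariant subspace (remark \ref{Remother}). In spirit, our theorem resembles that of De Loera and Onn \cite{DO}, who represent all rational polytopes by three-way transportation problems. The origins of our tools are given in remark \ref{Remorigin}.

The theorem concerns the expressive power of the system. By (4), it is not a way to compute regressions faster, and we prove no explicit upper bound for the number of players.

\section{Preliminaries}

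\begin{Not}[Ratings]
As in \cite{L}, the players form the set $n=\{0,\dots,n-1\}$, ratings lie in $\mathcal{R}=\{x\in\R^n\mid\sum_i x_i=0\}$, and $\mathcal{P}$ is the set of non-negative $n\times n$ matrices with zero diagonal. The entry $p_{ij}$ counts the points won by $i$ against $j$. The classical Elo map can be written as
\begin{equation}\label{eqelo}
elo_k^{cl}(x,p)=k\cdot\sum_{i,j\in n}p_{ij}\cdot\frac{e_i-e_j}{1+\exp(x_i-x_j)}.
\end{equation}
For $k>0$, it has a unique fixed point $elo_k(p)\in\mathcal{R}$, the self-justifying rating (\cite{L}, theorem 3.3). We write $|\cdot|$ for Euclidean norms.
\end{Not}

\begin{Def}[Ridge path]
A \emph{data set} consists of a finite set $S\subset\R^d\setminus\{0\}$ and weights $c=(c_\ell)_{\ell\in S}$ with $c_\ell\geq0$. (An observation with covariate vector $v$ and label $\pm1$ is recorded as $\ell=\pm v$.) Its \emph{ridge path} is
\[
reg_k(c):=\operatorname*{argmin}_{u\in\R^d}\Big(\frac{|u|^2}{2k}+\sum_{\ell\in S}c_\ell\ln\big(1+\exp(-\ip{\ell}{u})\big)\Big),\qquad k>0.
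\]
By strict convexity, $reg_k(c)$ is the unique solution of
\begin{equation}\label{eqreg}
u=k\cdot G_c(u),\qquad\text{where }G_c(u):=\sum_{\ell\in S}c_\ell\cdot\frac{\ell}{1+\exp\ip{\ell}{u}}.
\end{equation}
\end{Def}

\begin{Exa}[Singles and doubles]\label{Exadoubles}
Four persons with ratings $u_0,\dots,u_3$ play singles (covariates such as $e_0-e_1$) and doubles (covariates such as $e_0+e_1-e_2-e_3$). Regard the six pairs as players, with rating $u_i+u_j$ for $\{i,j\}$. Replace a win of $0$ against $1$ by wins of $\{0,2\}$ against $\{1,2\}$ and of $\{0,3\}$ against $\{1,3\}$. Replace a doubles result by two ordinary games between the pairs involved. Then (\ref{eqelo}) gives each pair the sum of the adjustments that $k\cdot G_c$ gives its members.

With five persons this fails. If $\{0,1\}$ defeats $\{2,3\}$, then $\{0,4\}$ must gain as well. This calls for an opponent with rating $u_2+u_3+u_4-u_1$, who in turn needs new opponents for the other kinds of games. The first example closes up because the reflections in its covariate vectors generate a finite group. With five persons, an angle with cosine $3/4$ occurs, and the group is infinite.
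\end{Exa}

\begin{Not}[Configurations, flats]
A \emph{configuration} $(E,\Lambda,S)$ consists of a Euclidean space $E$ of dimension $d$, a lattice $\Lambda\subset E$ of rank $d$ with rational inner products, and a finite set $S=-S\subset\Lambda\setminus\{0\}$ spanning $E$. A \emph{flat} is a subspace spanned by a subset of $S$. It is \emph{proper} if it differs from $E$.

For a flat $U$, we write $a=a_U+a^U$ with $a_U\in U$ and $a^U\perp U$. Both projections preserve $\Q\Lambda$. Hence $\Lambda\cap U^\perp$ spans $U^\perp$, and with $\Lambda_U:=\{a_U\mid a\in\Lambda\}$ and $S_U:=S\cap U$, the triple $(U,\Lambda_U,S_U)$ is again a configuration. We fix $\kappa>0$ with $|\ell^U|\geq\kappa$ for all flats $U$ and all $\ell\in S\setminus U$. For such $\ell$ and $U':=U+\R\ell$, we have
\begin{equation}\label{eqkappa}
|\ip{a^U}{\ell}|\geq\kappa\sqrt{|a_{U'}|^2-|a_U|^2}=\kappa\sqrt{|a^U|^2-|a^{U'}|^2}.
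\end{equation}
\end{Not}

\begin{Def}[Balanced populations]
A \emph{population} is a finitely supported function $w:\Q\Lambda\to\R$. Negative values are allowed. We write $w=\sum_a w(a)z^a$ and multiply by the rule $z^az^b=z^{a+b}$. We set $\|w\|_1:=\sum_a|w(a)|$, and the \emph{radius} of $w$ is the largest $|a|$ with $w(a)\neq0$. The population is \emph{$\ell$-balanced} if
\begin{equation}\label{eqbal}
\sum_{j\in\Z}w(a+j\ell)\cdot\ip{a+j\ell}{\ell}=0\qquad\text{for all }a,
\end{equation}
and \emph{$S$-balanced} if this holds for all $\ell\in S$. Let $R$ be the ring of populations supported in $\Lambda$, and let $Q\subseteq R$ consist of the $S$-balanced ones. For a flat $U$, the corresponding objects of $(U,\Lambda_U,S_U)$ are denoted by $R_U$ and $Q_U$.
\end{Def}

\begin{Rem}[Rules]\label{Remrules}
Let $D_\ell$ be the derivation with $D_\ell z^a=\ip{a}{\ell}z^a$. Then (\ref{eqbal}) says that $1-z^\ell$ divides $D_\ell w$. The following rules are immediate from this or from (\ref{eqbal}), and we use them freely.
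\begin{enumerate}[(i)]
\item The $\ell$-balanced populations form an $\R$-algebra, which is the same for $\ell$ and $-\ell$. It contains $z^a$ for $a\perp\ell$, and all multiples of $(1-z^\ell)^2$.
\item This algebra is stable under the dilation $w^{[M]}:=\sum_a w(a)z^{Ma}$ for every integer $M\neq0$, because $1-z^\ell$ divides $1-z^{M\ell}$.
\item For $\ell\in\Lambda$, it is stable under the restriction $w|_\Lambda:=\sum_{a\in\Lambda}w(a)z^a$.
\end{enumerate}
\end{Rem}

\begin{Rem}[Origins]\label{Remorigin}
The ring $Q$ is a trigonometric analogue, with multiplicities one, of the rings of quasi-invariants of Chalykh and Veselov \cite{CV} (see also \cite{BC}). Elements of $Q$ with mixed signs are easy to find by rule (i). Our problem is to find non-negative ones. The proof of lemma \ref{Lempower} is the usual saddle point argument for coefficients of large powers. The use of rapidly increasing thresholds along the flats is inspired by the boundedness theorems for perceptrons \cite{BL} and for iterated projections \cite{BGP}. Section \ref{SctProp} relies on a theorem of Ax \cite{Ax}.
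\end{Rem}

\section{Construction}

We fix a configuration. First we find elements of $Q$ whose negative part is exponentially small. Then we move the negative part towards the origin, where it is absorbed. Finally, we fill the holes in the support.

\begin{Lem}[Finiteness]\label{Lemfin}
\leavevmode
\begin{enumerate}[(i)]
\item There is a finite set $\mathcal{H}$ of populations with the following property. Let $U$ be a proper flat, and let $v\in U^\perp$ satisfy $\ip{v}{\ell}\neq0$ for all $\ell\in S\setminus U$. Then some $H=H_{U,v}\in\mathcal{H}$ satisfies:
\begin{enumerate}[(a)]
\item Every point of the support of $H-1$ is an element of $U$ plus a non-empty sum of vectors $\ell\in S$ with $\ip{v}{\ell}<0$ (repetitions allowed).
\item If $w$ is $S_U$-balanced and $M\geq1$ is an integer, then $w\cdot H^{[M]}$ is $S$-balanced.
\end{enumerate}
\item $R$ is a finitely generated $Q$-module.
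\end{enumerate}
\end{Lem}

\begin{proof}
We use induction on $d$, the case $d=0$ being trivial.

(i): Let $\ell\in S\setminus U$. By (ii) for $U$, the element $z^{\ell_U}\in R_U$ is integral over $Q_U$. So there is a relation $1+\sum_{j=1}^m q_jz^{-j\ell_U}=0$ with $q_j\in Q_U$. Since $z^{-\ell_U}\equiv z^{\ell^U}$ modulo $1-z^\ell$, the population
\[
h_{U,\ell}:=1+\sum_{j=1}^m q_j\,z^{j\ell^U}
\]
is divisible by $1-z^\ell$. It is also $S_U$-balanced. Let $H_{U,v}$ be the product of the $h_{U,\ell}^2$ over all $\ell\in S$ with $\ip{v}{\ell}<0$. Only finitely many products arise, and (a) is clear. The population $w\cdot H^{[M]}$ is $S_U$-balanced. For each $\ell\in S\setminus U$, it is divisible by $(1-z^\ell)^2$, because one of $\pm\ell$ occurs in the product. This proves (b).

(ii): Let $v\in E$ be a unit vector, and let $U$ be the span of $S\cap v^\perp$. Then (i) provides $H=H_{U,v}$. Choose $b\in\Lambda\cap U^\perp$ with $\ip{b}{v}>0$. Then $q:=(z^bH)|_\Lambda\in Q$, and for every $a\in\Lambda$,
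\[
z^a=q\cdot z^{a-b}-\sum_{y\in\Lambda\setminus\{0\}}H(y)\,z^{a+y}.
\]
The vector $-b$ and all $y$ that occur have negative inner product with $v$. So if $a/|a|$ is close to $v$ and $|a|$ is large, then $a-b$ and all $a+y$ are shorter than $a$. By compactness of the unit sphere, every $z^a$ outside some ball is a $Q$-linear combination of monomials with shorter exponents. Hence the finitely many monomials inside the ball generate $R$.
\end{proof}

\begin{Not}[Transform]
For $w\in R$ and $\theta\in E\otimes\C$, we set $\tilde w(\theta):=\sum_a w(a)\exp\ip{a}{\theta}$. On $E$, the function $\theta\mapsto\tilde w(\ii\theta)$ is periodic with respect to $2\pi$ times the dual lattice of $\Lambda$. Let $\Omega$ be a closed period parallelepiped centred at $0$.
\end{Not}

\begin{Lem}[Single peak]\label{Lempeak}
There is $g\in Q$ with $g=g^{[-1]}$ and $\tilde g(0)=1$ such that the Hessian of $\tilde g|_E$ at $0$ is positive definite and $0<\tilde g(\ii\theta)<1$ for all $\theta\in\Omega\setminus\{0\}$.
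\end{Lem}

\begin{proof}
By lemma \ref{Lemfin} (ii) and the Artin--Tate lemma (\cite{AM}, proposition 7.8), $Q$ is a finitely generated $\R$-algebra. Let $\n:=\{w\in R\mid\tilde w(0)=0\}$ and $\m:=\n\cap Q$. The derivation
\[
D:=(D_\ell)_{\ell\in S}:R\to\mathcal{N}:=\bigoplus_{\ell\in S}R/(1-z^\ell)
\]
has kernel $Q$, so it is a $Q$-linear map of finitely generated $Q$-modules. The Artin--Rees lemma (\cite{AM}, corollary 10.10) gives $t\geq3$ with $D(R)\cap\m^t\mathcal{N}\subseteq\m^3D(R)=D(\m^3R)$. Thus, for $f\in R$,
\begin{equation}\label{eqAR}
Df\in\m^t\mathcal{N}\quad\Longrightarrow\quad f\in Q+\m^3R.
\end{equation}

Step 1: We show that $\n^s\subseteq\m^tR$ for some $s\geq2$. Let $f\in R$ represent an idempotent of the finite-dimensional algebra $R/\m^tR$. Applying $D$ to $f^2-f$ yields $(2f-1)Df\in\m^t\mathcal{N}$. Since $(2f-1)^2\equiv1$ modulo $\m^tR$, we get $Df\in\m^t\mathcal{N}$. By (\ref{eqAR}), $f\in\R+\m R$. So the idempotent is a constant plus a nilpotent element, and it equals $0$ or $1$. It follows that $R/\m^tR$ is local. Its maximal ideal is the image of $\n$ and is nilpotent, as required.

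Step 2: The Taylor expansion of the transform identifies $R/\n^j$ with the power series in $\theta$ modulo terms of degree at least $j$, and it turns $D_\ell$ into the derivative in direction $\ell$. Choose $h_0\in R$ with $\tilde h_0(\theta)=\ip{\theta}{\theta}+O(|\theta|^{s+1})$. The derivative $2\ip{\ell}{\theta}$ of $\ip{\theta}{\theta}$ is a power series multiple of $1-\exp\ip{\ell}{\theta}$. Hence $Dh_0\in\n^s\mathcal{N}\subseteq\m^t\mathcal{N}$. By (\ref{eqAR}), there is $h\in Q$ with $\tilde h(\theta)=\ip{\theta}{\theta}+O(|\theta|^3)$. After averaging $h$ with $h^{[-1]}$, we may assume $h=h^{[-1]}$. Then $\tilde h(\ii\theta)$ is real on $\Omega$, and negative for small $\theta\neq0$.

Step 3: Let $q_1,\dots,q_r$ generate $\m$, and set $q:=\sum_jq_jq_j^{[-1]}\in Q$. On $\Omega$, we have $\tilde q(\ii\theta)=\sum_j|\tilde q_j(\ii\theta)|^2\geq0$. By step 1, a zero of this function is a common zero of all of $\n$, so the only zero is $\theta=0$. For large $C$, the function $\tilde h(\ii\theta)-C\tilde q(\ii\theta)$ is therefore negative on $\Omega\setminus\{0\}$, and its Hessian at $0$ is negative definite. Take $g:=1+\varepsilon(h-Cq)$ with small $\varepsilon>0$.
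\end{proof}

\begin{Lem}[Large powers]\label{Lempower}
Let $g$ be as in lemma \ref{Lempeak}. For each $a\in\Lambda$, the sequence $N^{d/2}g^N(a)$ has a positive limit as $N\to\infty$. There is $\alpha>0$ such that, for large $N$, the negative part of $g^N$ has norm $\|\cdot\|_1$ at most $\exp(-\alpha N)$.
\end{Lem}

\begin{proof}
Near $0$, let $\psi:=\ln\tilde g$. Then $\psi(0)=0$, $\nabla\psi(0)=0$, and $\psi''(0)$ is positive definite. There is $\gamma>0$ such that
\begin{equation}\label{eqdom}
|\tilde g(t+\ii\theta)|\leq\tilde g(t)\exp(-\gamma|\theta|^2)\qquad\text{for all small }t\in E\text{ and all }\theta\in\Omega.
\end{equation}
For small $\theta$, this follows from $\operatorname{Re}\psi(t+\ii\theta)=\psi(t)-\frac12\ip{\psi''(t)\theta}{\theta}+O(|\theta|^3)$. For the remaining $\theta$, it follows from lemma \ref{Lempeak} by continuity in $t$. Fourier inversion gives
\begin{equation}\label{eqinv}
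g^N(a)=\frac{\exp(N\psi(t)-\ip{a}{t})}{\operatorname{vol}\Omega}\int_\Omega\left(\frac{\tilde g(t+\ii\theta)}{\tilde g(t)}\right)^N\exp(-\ii\ip{a}{\theta})\,d\theta.
\end{equation}

Fix a small $\eta>0$. If $|a|\leq\eta N$, the inverse function theorem provides $t=O(|a|/N)$ with $\nabla\psi(t)=a/N$. Replace $\theta$ by $\theta/\sqrt N$ in the integral. For fixed $\theta$, the integrand is then $\exp(-\frac12\ip{\psi''(t)\theta}{\theta})+o(1)$, uniformly in $a$, and (\ref{eqdom}) bounds it by $\exp(-\gamma|\theta|^2)$. So the integral in (\ref{eqinv}) is
\[
(2\pi/N)^{d/2}\big(\det\psi''(t)^{-1/2}+o(1)\big),
\]
uniformly in $a$. For large $N$, it follows that $g^N(a)>0$ whenever $|a|\leq\eta N$. For fixed $a$, we have $N\psi(t)-\ip{a}{t}\to0$, which gives the first assertion.

If $|a|>\eta N$, take $t=\delta a/|a|$, where $\delta>0$ is so small that $\psi\leq\eta\delta/2$ on the sphere of radius $\delta$. Then (\ref{eqdom}) and (\ref{eqinv}) give $|g^N(a)|\leq\exp(-\eta\delta N/2)$. Since the support of $g^N$ has $O(N^d)$ points, the second assertion follows.
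\end{proof}

\begin{Lem}[Inward move]\label{Lemmove}
Every sufficiently large constant $\Gamma$ has the following property. Let $U$ be a proper flat, $a\in\Lambda$, and $M\geq1$ an integer with
\[
|\ip{a^U}{\ell}|\geq\Gamma M\qquad\text{for all }\ell\in S\setminus U.
\]
Let $w\in Q_U$ be non-negative, of radius at most $M$, with $w(a_U)=1$. Then there is $\nu\in Q$ with $\nu(a)=1$ and $\|\nu\|_1\leq\Gamma\|w\|_1$ such that every $b$ in the support of $\nu$ satisfies the following.
\begin{enumerate}[(i)]
\item $|b-a^U|\leq\Gamma M$.
\item $b-a$ is an element of $U$ plus a possibly empty sum of vectors $\ell\in S$ with $\ip{a^U}{\ell}<0$.
\item Either $b$ is an \emph{outer point}, meaning that $b^U=a^U$ and $\nu(b)=w(b_U)>0$, or it is an \emph{inner point}, meaning that $|b|^2\leq|a^U|^2-M^2$.
\end{enumerate}
\end{Lem}

\begin{proof}
Let $L$ bound the radii and the norms $\|\cdot\|_1$ of all elements of $\mathcal{H}$, and let $\Gamma\geq(1+L)^2$. With $v:=a^U$ and $H:=H_{U,v}$, set
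\[
\nu:=\big(z^vwH^{[M]}\big)\big|_\Lambda=(z^vw)|_\Lambda+\big(z^vw(H^{[M]}-1)\big)\big|_\Lambda.
\]
This lies in $Q$ by lemma \ref{Lemfin} (i), and $\|\nu\|_1\leq L\|w\|_1$. Every $b$ in the support of either summand satisfies (ii) and $|b-v|\leq(1+L)M$. For the first summand, we have $b^U=v$. For the second, property (a) of $H$ gives $\ip{v}{b-v}\leq-\Gamma M^2$, so
\[
|b|^2\leq|v|^2-2\Gamma M^2+(1+L)^2M^2\leq|v|^2-M^2.
\]
In particular, the two supports are disjoint. This proves (iii) and $\nu(a)=1$.
\end{proof}

\begin{Prp}[Non-negative populations]\label{Prpnonneg}
For every finite set $T\subset\Lambda$, there is a non-negative $w\in Q$ that is positive on $T$.
\end{Prp}

\begin{proof}
We use induction on $d$. For $d=0$, take $w=1$.

Step 1: There is $C_1\geq1$ such that, for every proper flat $U$ and every $u\in\Lambda_U$, some non-negative $w\in Q_U$ has $w(u)=1$, radius at most $C_1(1+|u|)$, and $\|w\|_1\leq(2+|u|)^{C_1}$.

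Indeed, fix a basis of $\Lambda_U$. By induction, there is a non-negative $f\in Q_U$ that is at least $1$ at all points with coordinates in $\{-1,0,1\}$. Binary expansion of the coordinates writes $u=\sum_{j<J}2^ju_j$ with such points $u_j$ and with $2^J=O(1+|u|)$. The product $\prod_{j<J}f^{[2^j]}\in Q_U$ is at least $1$ at $u$. It has radius $O(2^J)$ and norm $\|f\|_1^J$. Divide it by its value at $u$.

Step 2: There are constants $r_0$, $C_2$ and $\vartheta<1$ such that, for every $a\in\Lambda$ with $|a|>r_0$, some $\nu_a\in Q$ has $\nu_a(a)=1$ and $\|\nu_a\|_1\leq|a|^{C_2}$, and is negative only at points $b$ with $|b|\leq\vartheta|a|$.

To see this, choose $0<\eta_0<\dots<\eta_d=\frac12$ with $\kappa(\eta_{j+1}-\eta_j)\geq2\Gamma C_1\eta_j$. Among the flats $U$ with $|a_U|\leq\eta_{\dim U}|a|$, take one of maximal dimension $j$. The zero flat qualifies and $E$ does not, so $U$ exists and is proper. Let $M:=\lceil C_1(1+\eta_j|a|)\rceil$. For large $r_0$, we have $\eta_0|a|\leq M\leq2C_1\eta_j|a|$. By maximality and (\ref{eqkappa}), every $\ell\in S\setminus U$ satisfies
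\[
|\ip{a^U}{\ell}|\geq\kappa(\eta_{j+1}-\eta_j)|a|\geq\Gamma M.
\]
Apply lemma \ref{Lemmove} to the population that step 1 provides for $u=a_U$. This proves the claim with $\vartheta=\sqrt{1-\eta_0^2}$.

Step 3: Enlarge $r_0$ so that $|a|\leq r_0$ on $T$. Write $g^N=X-Y$, where $X$ and $Y$ are the positive and the negative part. Write $\nu_a=z^a+\nu_a'-\nu_a''$, where $\nu_a''$ is the negative part of $\nu_a$, so that $\nu_a'\geq0$. In one \emph{round}, we replace $X$ and $Y$ by
\[
X+\sum_{|a|>r_0}Y(a)\nu_a'\qquad\text{and}\qquad\sum_{|a|\leq r_0}Y(a)z^a+\sum_{|a|>r_0}Y(a)\nu_a''.
\]
Both stay non-negative, and $X$ does not decrease. The difference $X-Y$ changes by $\sum_{|a|>r_0}Y(a)\nu_a$, so it stays in $Q$.

Initially, $Y$ has radius $O(N)$. A round turns radius $r$ into radius at most $\max(r_0,\vartheta r)$, and it multiplies $\|Y\|_1$ by at most $O(N^{C_2})$. After $O(\ln N)$ rounds, $Y$ has radius at most $r_0$, and by lemma \ref{Lempower},
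\[
\|Y\|_1\leq\exp\big(-\alpha N+O(\ln^2N)\big).
\]
By the same lemma, $X$ is at least a positive constant times $N^{-d/2}$ at all lattice points with $|a|\leq r_0$. So $w:=X-Y$ is as required for large $N$.
\end{proof}

Our games will only connect neighbouring points $a$ and $a-\ell$. The population of proposition \ref{Prpnonneg} is not yet suitable for this, since its support may have holes.

\begin{Thm}[Convex support]\label{Thmconvex}
For every finite set $T\subset\Lambda$, there are a compact convex set $K\supseteq T$ and an $S$-balanced population that takes positive integer values on $K\cap\Lambda$ and vanishes elsewhere.
\end{Thm}

\begin{proof}
It suffices to find positive real values. The equations (\ref{eqbal}) have rational coefficients, so we can then pass to a nearby rational solution with the same support and clear denominators.

Let $\Gamma$ be large enough for lemma \ref{Lemmove} in the configurations of all flats. Let $\beta\geq1$ bound the lengths of the vectors in $S$, and choose $C$ with $\kappa(C-1)>\beta(\Gamma+1)$. We will choose integers $\rho_0=1$ and $\rho_{j+1}\geq C\rho_j$. For flats $U$ and $W$, we write $\rho_U:=\rho_{\dim U}$ and
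\[
\Psi_W(a):=|a^W|^2+\rho_W^2,\qquad K_U:=\{u\in U\mid\Psi_W(u)\leq\rho_U^2\text{ for all flats }W\subseteq U\}.
\]
The set $K_U$ is closed and convex, and $W=0$ shows that it lies in the ball of radius $\rho_U$. It exhausts $U$ if $\rho_U$ grows while the earlier numbers stay fixed.

We claim that the $\rho_j$ can be chosen successively so that each $K_U\cap\Lambda_U$ is the support of a non-negative $w_U\in Q_U$, and that at each stage every sufficiently large value works. For $U=0$, take $w_U=1$. There are finitely many flats, and each carries a configuration whose flats are those it contains. So it is enough to describe the inductive step for $E$ itself, with $\rho_0,\dots,\rho_{d-1}$ and the $w_U$ for proper flats already given.

Let $\Psi$ be the maximum of the $\Psi_U$ over all proper flats, so that $K:=K_E=\{\Psi\leq\rho_d^2\}$. Call a proper flat \emph{active} at $a$ if it attains the maximum there. Set $r_0:=C\rho_{d-1}$. By proposition \ref{Prpnonneg}, there is a non-negative $w\in Q$ that is positive at all lattice points with $|a|\leq r_0$. Take $\rho_d$ so large that $K$ contains the support of $w$.

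Step 1: If $|a|>r_0$ and $U$ is active at $a$, then
\begin{equation}\label{eqactive}
a_U\in K_U\qquad\text{and}\qquad|\ip{a^U}{\ell}|>\beta(\Gamma+1)\rho_U\quad\text{for all }\ell\in S\setminus U.
\end{equation}
For $W\subseteq U$, we have $\Psi_W(a)=|a^U|^2+\Psi_W(a_U)$, so $\Psi_W(a)\leq\Psi_U(a)$ gives the first part. For the second, let $U':=U+\R\ell$. If $U'$ is proper, then $|a^U|^2-|a^{U'}|^2\geq\rho_{U'}^2-\rho_U^2\geq(C-1)^2\rho_U^2$. If $U'=E$, then $a^{U'}=0$ and $|a^U|\geq|a|-\rho_U\geq(C-1)\rho_U$. In both cases, (\ref{eqkappa}) gives the assertion.

Step 2: Let $a\in K\cap\Lambda$ with $|a|>r_0$, and let $U$ be active at $a$. By (\ref{eqactive}), lemma \ref{Lemmove} applies to $M=\rho_U$ and $w_U/w_U(a_U)$. We show that the resulting population $\nu_a$ is supported in $K$.

Let $b$ be in its support. If $|b|\leq r_0$, then $w(b)>0$ and $b\in K$. Otherwise, let $W$ be active at $b$. It suffices to show $\Psi_W(b)\leq\Psi(a)$. Note that (\ref{eqactive}) holds for $b$ and $W$ as well. We have $|a^U-b^W|\leq|a^U-b|+|b_W|\leq\Gamma\rho_U+\rho_W$, and therefore
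\begin{equation}\label{eqclose}
|\ip{a^U}{\ell}-\ip{b^W}{\ell}|\leq\beta(\Gamma+1)\max(\rho_U,\rho_W)\qquad\text{for all }\ell\in S.
\end{equation}

Assume first that $\dim W\leq\dim U$. By (\ref{eqactive}) and (\ref{eqclose}), every $\ell\in S\setminus U$ has $\ip{b^W}{\ell}\neq0$, so $\ell\notin W$. Thus $W\subseteq U$. If $b$ is an outer point, then $b_U\in K_U$ and
\[
\Psi_W(b)=|a^U|^2+\Psi_W(b_U)\leq|a^U|^2+\rho_U^2=\Psi(a).
\]
If $b$ is an inner point, then $\Psi_W(b)\leq|b|^2+\rho_U^2\leq|a^U|^2+\rho_U^2=\Psi(a)$.

Now assume that $\dim W>\dim U$. By (\ref{eqactive}) for $b$ and by (\ref{eqclose}), the numbers $\ip{a^U}{\ell}$ and $\ip{b^W}{\ell}$ are non-zero and of equal sign for every $\ell\in S\setminus W$. Hence $U\subseteq W$, and every $\ell\in S$ with $\ip{a^U}{\ell}<0$ has $\ip{b^W}{\ell}\leq0$. Lemma \ref{Lemmove} (ii) yields $\ip{b^W}{b-a}\leq0$, that is, $|b^W|^2\leq\ip{b^W}{a^W}$. It follows that $|b^W|\leq|a^W|$ and $\Psi_W(b)\leq\Psi_W(a)\leq\Psi(a)$.

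Step 3: Go through the points $a\in K\cap\Lambda$ with $|a|>r_0$ in order of increasing length, and each time add a small positive multiple of $\nu_a$ to $w$. The negative values of $\nu_a$ lie at strictly shorter points of $K\cap\Lambda$, where $w$ is already positive. So a sufficiently small multiple keeps all positive values positive and makes $w(a)$ positive. At the end, $w$ is non-negative with support $K\cap\Lambda$.

This proves the claim. For large $\rho_d$, we also have $T\subseteq K$.
\end{proof}

\begin{Thm}[Universality]\label{Thmuniv}
Let $\Lambda\subset\R^d$ be a lattice of rank $d\geq1$ with integer inner products, and let $S\subset\Lambda\setminus\{0\}$ and $T\subset\Lambda$ be finite. Then there are a number $n$ of players, positions $a_0,\dots,a_{n-1}\in\Lambda$ including all points of $T$, and competition results $p^\ell\in\mathcal{P}$ $(\ell\in S)$ with integer entries, such that the following hold.
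\begin{enumerate}[(i)]
\item $\iota(u):=(\ip{a_i}{u})_{i\in n}$ defines an injective linear map $\iota:\R^d\to\mathcal{R}$.
\item For all weights $c$, all $k>0$ and all $u\in\R^d$, the result $p(c):=\sum_{\ell\in S}c_\ell p^\ell$ satisfies
\[
elo_k^{cl}(\iota(u),p(c))=\iota(k\cdot G_c(u)).
\]
\item $elo_k(p(c))=\iota(reg_k(c))$ for all weights $c$ and all $k>0$.
\end{enumerate}
\end{Thm}

\begin{proof}
Add a basis of $\Lambda$ to $S$ and $T$, and close both sets under negation. Let $K$ and $w$ be given by theorem \ref{Thmconvex}, and place $w(a)$ players at each $a\in K\cap\Lambda$. Summing (\ref{eqbal}) over the cosets of $\Z\ell$ shows that $\sum_ia_i$ is orthogonal to every $\ell\in S$, hence zero. Since the positions include a basis, (i) follows.

Fix $\ell\in S$. For $a\in\Lambda$, use (\ref{eqbal}) to define the integer
\[
m(a):=\sum_{j\geq0}w(a+j\ell)\ip{a+j\ell}{\ell}=-\sum_{j<0}w(a+j\ell)\ip{a+j\ell}{\ell}.
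\]
It is non-negative, by the first expression if $\ip{a}{\ell}\geq0$ and by the second otherwise. If $m(a)>0$, then both half-lines meet $K$, so $a$ and $a-\ell$ lie in $K$ by convexity. We let the players at $a$ win $m(a)$ games in total against the players at $a-\ell$.

The players at $a$ then share $m(a)$ wins and $m(a+\ell)$ losses, and $m(a)-m(a+\ell)=w(a)\ip{a}{\ell}$. Give each of them $\ip{a}{\ell}$ wins if this number is non-negative, and $-\ip{a}{\ell}$ losses otherwise. Equally many wins and losses remain, and we give them all to one player at $a$. Finally, we pair the wins at $a$ with the losses at $a-\ell$ arbitrarily. This defines $p^\ell$.

In $p^\ell$, the wins minus the losses of player $i$ amount to $\ip{a_i}{\ell}$. Under the rating $\iota(u)$, the winner's rating minus the loser's is $\ip{\ell}{u}$ in every game. So (\ref{eqelo}) gives
\[
\big(elo_k^{cl}(\iota(u),p^\ell)\big)_i=k\cdot\frac{\ip{a_i}{\ell}}{1+\exp\ip{\ell}{u}},
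\]
and (ii) follows by linearity in the competition result. By (ii) and (\ref{eqreg}), $\iota(reg_k(c))$ is a fixed point of the classical Elo map. Uniqueness of the fixed point gives (iii).
\end{proof}

\begin{App}[Regression by tournaments]\label{Appuniv}
Let $\Lambda=\Z^d$, and let $T$ consist of the unit vectors. A player at position $e_j$ then has the $j$-th ridge coefficient as his self-justifying rating, for every $k$. The players and the results $p^\ell$ depend only on the set $S$ of possible observations. Whenever $\ell$ is observed, we enter the games $p^\ell$. This covers teams of any size, home advantage and integer handicaps. It is also compatible with the decreasing weights of \cite{L}, application 3.5.

Now let $c^0,c^1,\dots$ be the weights of consecutive batches of observations. Gradient descent on the logistic loss with step size $k$ is given by $u^0=0$ and $u^{t+1}=u^t+k\cdot G_{c^t}(u^t)$. By theorem \ref{Thmuniv} (ii) and induction, the classical Elo ratings for the results $p(c^0),p(c^1),\dots$ (\cite{L}, application 2.5) are exactly $\iota(u^t)$.
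\end{App}

\section{Properties}\label{SctProp}

\begin{Rem}[Single meetings]\label{Remsimple}
For integer weights, we can arrange that no two players meet twice. Let $N$ be at least the largest number of games between two players, and replace each player $i$ by copies $(i,t)$ with $t\in\Z/N\Z$. For $i<j$, replace the $r$-th game between $i$ and $j$ by the $N$ games between $(i,t)$ and $(j,t+r)$, with the same outcome. If every copy has the rating of its original, then it receives the same adjustment. So the ratings are unchanged.
\end{Rem}

\begin{Rem}[Other distribution functions]\label{Remother}
The proof of theorem \ref{Thmuniv} (ii) uses only that a game transfers an amount depending on the rating difference. The same games therefore work if the logistic function is replaced, in both (\ref{eqelo}) and (\ref{eqreg}), by the normal or any other distribution function.

For the same reason, the simple graph of remark \ref{Remsimple} has the following property. For every odd function $h$, the vector field $x\mapsto(\sum_{j\sim i}h(x_j-x_i))_i$ leaves the image of $\iota$ invariant, and there it is given by $u\mapsto-\sum_\ell c_\ell\,h(\ip{\ell}{u})\,\ell$. This is the contrast with \cite{NSS} mentioned in the introduction.
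\end{Rem}

We turn to the converse of theorem \ref{Thmuniv}. We allow real covariates and real competition results, and we ask only for a single ridge path to be reproduced.

\begin{Def}[Realisations, reduced data]
A \emph{realisation} of a data set $(S,c)$ consists of a number $n$ of players, a result $p\in\mathcal{P}$ and a linear map $\pi:\R^n\to\R^d$ with $\pi(elo_k(p))=reg_k(c)$ for all $k>0$.

The data set is \emph{reduced} if all weights are positive and the functions $k\mapsto\ip{\ell}{reg_k(c)}$ for $\ell\in S\cup-S$ are pairwise distinct. Its \emph{blocks} are the connected components of the graph on $S$ that joins non-orthogonal vectors.
\end{Def}

\begin{Rem}[Reduction]\label{Remred}
Every ridge path comes from a reduced data set. Project all $\ell$ orthogonally onto the span of the path, merge equal vectors by adding their weights, and discard zero vectors and zero weights. The path still solves (\ref{eqreg}), so it is unchanged.

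Most data sets need no reduction. By (\ref{eqreg}), $reg_k(c)/k\to G_c(0)=\frac12\sum_\ell c_\ell\ell$ as $k\downarrow0$. So it suffices that the weights are positive and that the numbers $\ip{\ell}{G_c(0)}$ for $\ell\in S\cup-S$ are distinct. For given $S$, this holds for all positive $c$ outside finitely many hyperplanes.
\end{Rem}

The next lemma shows that every realisation has positions like those in our construction.

\begin{Lem}[Hidden positions]\label{Lemhidden}
Suppose that a reduced data set has a realisation with $n$ players. Then there are $a_0,\dots,a_{n-1}\in\R^d$ and numbers $\mu_\ell>0$ $(\ell\in S)$ with the following properties.
\begin{enumerate}[(i)]
\item $\mu_\ell\ip{\ell}{\ell'}=\mu_{\ell'}\ip{\ell}{\ell'}\in\Q$ for all $\ell,\ell'\in S$.
\item For every $\ell\in S$, there is $i\in n$ with $\ip{a_i}{\ell}\neq0$. For each such $i$, there is $j\in n$ with $a_j-a_i=\pm\mu_\ell\ell$.
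\end{enumerate}
\end{Lem}

\begin{proof}
Let $(p,\pi)$ be the realisation. Write $F(x):=elo_1^{cl}(x,p)$ for $x\in\R^n$, $x(k):=elo_k(p)$, and $m_{ij}:=p_{ij}+p_{ji}$. With the odd function $\tau(t):=\frac12\tanh\frac t2=\frac12-\frac1{1+\exp t}$, we have
\begin{equation}\label{eqFG}
F(x)=F(0)-\sum_{i<j}m_{ij}\,\tau(x_i-x_j)(e_i-e_j),\qquad G_c(u)=G_c(0)-\sum_{\ell\in S}c_\ell\,\tau(\ip{\ell}{u})\,\ell.
\end{equation}
The Jacobian of $F$ is negative semidefinite. By the implicit function theorem applied to $x=kF(x)$, the curve $x(k)$ extends analytically to a neighbourhood of $[0,\infty)$, with $x(0)=0$. Let $V$ be its linear span.

Step 1: We show that $F(V)\subseteq V$ and that $\pi\circ F=G_c\circ\pi$ on $V$. We use the following theorem of Ax \cite{Ax}. If $y_1,\dots,y_r\in\C[[k]]$ have no constant term and are linearly independent over $\Q$, then $\C(k)(y_1,\dots,y_r,\exp y_1,\dots,\exp y_r)$ has transcendence degree at least $r$ over $\C(k)$.

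Consider the additive group of linear forms on $V$ generated by the coordinates $x_i$ and the forms $\lambda_\ell(x):=\ip{\ell}{\pi x}$. Let $\phi_1,\dots,\phi_r$ be a $\Z$-basis of it, and set $y_j(k):=\phi_j(x(k))$. These series are linearly independent over $\Q$, because the curve is analytic and spans $V$. On $V$, both $F$ and $G_c\circ\pi$ are rational expressions in the $\exp\phi_j$, with denominators that are positive for positive arguments. So $x(k)=kF(x(k))$ shows that each $y_j$ lies in $\C(k)(\exp y_1,\dots,\exp y_r)$. By Ax's theorem, the $\exp y_j$ are algebraically independent.

Consequently, any such rational expression that vanishes along the curve vanishes on all of $V$. This applies to $\phi\circ F$ for each linear form $\phi$ on $\R^n$ that annihilates $V$. It also applies to $\pi\circ F-G_c\circ\pi$, since both terms equal $reg_k(c)/k$ at $x(k)$.

Step 2: For a non-zero linear form $\lambda$ on $V$, let $I_\lambda$ be the set of ordered pairs $(i,j)$ with $m_{ij}>0$ and $x_i-x_j=\lambda(x)$ on $V$. Set $b_\lambda:=\sum_{(i,j)\in I_\lambda}m_{ij}(e_i-e_j)$. On $V$, (\ref{eqFG}) reads $F=F(0)-\sum(\tau\circ\lambda)\,b_\lambda$, with one summand for each pair $\pm\lambda$.

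The constant $1$ and the functions $\tau\circ\lambda$, for non-zero forms that are distinct up to sign, are linearly independent. Indeed, on a generic line, finitely many of them become $\tau(\alpha t)$ with distinct values $|\alpha|>0$, and the one with the largest $|\alpha|$ has a complex pole closer to $0$ than any pole of the others. Since the data set is reduced, the forms $\lambda_\ell$ for $\ell\in S\cup-S$ are distinct, and in particular non-zero. Comparing coefficients in step 1 gives
\begin{equation}\label{eqcoef}
b_\lambda\in V\quad\text{for all }\lambda,\qquad\pi b_{\lambda_\ell}=(c_\ell+c_{-\ell})\,\ell\quad\text{for all }\ell\in S,
\end{equation}
where $c_{-\ell}:=0$ if $-\ell\notin S$.

Step 3: We show that $V$ is defined over $\Q$. Let $V'$ be the smallest subspace defined over $\Q$ that contains $V$. By (\ref{eqelo}), $V'$ lies in the span of the $e_i-e_j$ with $m_{ij}>0$. On this span, the Laplacian $\Delta x:=\sum_{i<j}m_{ij}(x_i-x_j)(e_i-e_j)$ is injective. Every equation $x_i=x_j$ or $x_i-x_j=x_{i'}-x_{j'}$ that holds on $V$ also holds on $V'$. Hence $\Delta x$ is a linear combination of the $b_\lambda$ for every $x\in V'$. By (\ref{eqcoef}), $\Delta V'\subseteq V$, and comparing dimensions gives $V'=V$.

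Step 4: Let $P$ be the orthogonal projection of $\R^n$ onto $V$. It is a rational matrix by step 3. Let $\iota:\R^d\to V$ be the adjoint of $\pi|_V$, and set $a_i:=\pi Pe_i$, so that $\iota(u)_i=\ip{a_i}{u}$. Fix $\ell\in S$. The set $I_{\lambda_\ell}$ is non-empty by (\ref{eqcoef}), and each of its pairs satisfies $P(e_i-e_j)=\iota(\ell)$. So $\iota(\ell)\in\Q^n$, and $b_{\lambda_\ell}=Pb_{\lambda_\ell}$ is a positive multiple of $\iota(\ell)$. Now (\ref{eqcoef}) gives $\pi\iota(\ell)=\mu_\ell\ell$ with $\mu_\ell>0$. Therefore $\mu_\ell\ip{\ell}{\ell'}=\ip{\iota(\ell)}{\iota(\ell')}$, which proves (i).

Since $\iota(\ell)\neq0$, some $\ip{a_i}{\ell}$ is non-zero. For every such $i$, the $i$-th component of $b_{\lambda_\ell}$ is non-zero, so $(i,j)$ or $(j,i)$ lies in $I_{\lambda_\ell}$ for some $j$. Then $a_j-a_i=\pm\pi\iota(\ell)=\pm\mu_\ell\ell$, which proves (ii).
\end{proof}

\begin{Thm}[Realisable data]\label{Thmchar}
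For a reduced data set $(S,c)$, the following are equivalent.
\begin{enumerate}[(i)]
\item The data set has a realisation.
\item For every block $B$, there is $\mu>0$ such that $\mu\ip{\ell}{\ell'}\in\Z$ for all $\ell,\ell'\in B$.
\end{enumerate}
\end{Thm}

\begin{proof}
(i) $\implies$ (ii): By lemma \ref{Lemhidden} (i), $\mu_\ell$ is constant on each block and makes its inner products rational. Clear denominators.

(ii) $\implies$ (i): The blocks span mutually orthogonal subspaces, so the ridge path is the sum of the ridge paths of the blocks. Tournaments on disjoint sets of players are rated independently (\cite{L}, remark 4.7). We may therefore assume that there is one block, and that it spans $\R^d$.

The vectors $\sqrt\mu\,\ell$ generate a group with integer inner products. This group is discrete, so it is a lattice. By (\ref{eqreg}), the data set with vectors $\sqrt\mu\,\ell$ and weights $c_\ell/\mu$ has the ridge path $reg_k(c)/\sqrt\mu$. Apply theorem \ref{Thmuniv} to it, and let $\pi$ be $\sqrt\mu$ times a left inverse of $\iota$.
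\end{proof}

\begin{Exa}[Lack of a realisation]
With unit weights, the data sets $\{(1,0),(1,\sqrt2)\}$ and $\{(1,0),(\sqrt2,1)\}$ are both reduced by remark \ref{Remred}. The first has the inner products $1,1,3$, so its ridge path is a linear image of a rating curve. The second has the inner products $1,\sqrt2,3$. No finite tournament reproduces its path, even if arbitrary real numbers of points are awarded.
\end{Exa}

\section{Computation}

\begin{Alg}[Tournament]
The following algorithm computes the players and games of application \ref{Appuniv}.

Input: a finite set $S\subset\Z^d\setminus\{0\}$

Output: positions $a_i$ and results $p^\ell$ as in theorem \ref{Thmuniv}
\begin{enumerate}[(1)]
\item Add the unit vectors to $S$ and close it under negation. Fix an enumeration of the lattice polytopes containing all $\pm e_j$.
\item Take the next polytope $K$. By linear programming, look for a rational solution $w$ of (\ref{eqbal}) for all $\ell\in S$, with $w\geq1$ on $K\cap\Z^d$ and $w=0$ elsewhere. If there is none, repeat this step.
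\item Clear the denominators of $w$, and distribute the games as in the proof of theorem \ref{Thmuniv}.
\end{enumerate}
\end{Alg}

\begin{proof}
The set $K$ in theorem \ref{Thmconvex} may be replaced by the convex hull of its lattice points. So step (2) eventually succeeds. The proof of theorem \ref{Thmuniv} applies to any solution that it finds.
\end{proof}

No algorithm for this task can run in polynomial time, because the output may have to be exponentially large.

\begin{Prp}[Number of players]\label{Prpsize}
Let $d\geq2$, and consider a reduced data set with $2d$ vectors, any $d$ of which are linearly independent. Then every realisation has at least $\binom{d}{\lfloor d/2\rfloor}$ players. There are such data sets with $S\subset\{0,\dots,4d\}^d$ and integer weights.
\end{Prp}

\begin{proof}
Take the positions $a_i$ of lemma \ref{Lemhidden}. At least one is non-zero. A non-zero position is orthogonal to at most $d-1$ vectors of $S$ and parallel to at most one. By lemma \ref{Lemhidden} (ii), there are therefore at least $d$ directions $\ell\in S$ in which a step $\pm\mu_\ell\ell$ leads from it to another non-zero position.

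Let $h:=\lfloor d/2\rfloor$. Starting at a fixed non-zero position, consider walks of $h$ such steps in distinct directions. At least $d(d-1)\cdots(d-h+1)$ sequences of directions occur, and hence at least $\binom dh$ sets of directions. The union of two such sets has at most $d$ elements, so it is linearly independent. Walks with different sets of directions thus end at different positions, and $n\geq\binom dh$.

For the last assertion, choose a prime $q$ with $2d<q<4d$. Let $S$ consist of the vectors $(1,t,\dots,t^{d-1})$ for $t=1,\dots,2d$, with entries reduced modulo $q$. Any $d$ of them have a Vandermonde determinant that is non-zero modulo $q$, so they are linearly independent. By remark \ref{Remred}, suitable positive integer weights make the data set reduced.
\end{proof}

\end{document}
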